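# Collapse and Lock-in in Sinkhorn Refinement: Tight Worst-Case Error Bounds for FastPID

Claude

*Autonomous unpublished manuscript*

**Abstract.** FastPID, proposed by Tang, Xu, Liu and Chen, estimates the partial information decomposition (PID) of two modalities. It starts from the conditionally independent coupling and refines it by backpropagating through $L$ Sinkhorn rounds. With $K$ labels, the starting point is within $\frac12\log K$ bits of the truth. We determine how far refinement can improve this guarantee.

First, for every finite $L$ and two unequal erasure modalities, Adam run indefinitely at a constant learning rate drives the reported unique information of the stronger modality to zero, when its marginal is normalized first. The true value can be arbitrarily close to $\log K$.

Second, if the logits move by at most $B\ge\ln(16L)$, the worst underestimate is $\Theta(\min\{1,B/L\}\log K)$, with absolute constants.

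Third, exact projection does not repair the solver. For Adam with any fixed hyperparameters and $\epsilon>0$, we construct large instances on which every iterate errs by $\frac12\log K-O(1)$ bits. For this optimizer, no depth and no iteration budget improves the worst case of the starting point by more than an additive constant.

## 1 Introduction

PID divides the information that two modalities carry about a label into redundancy, two unique parts, and synergy [2], [3]. Tang et al. [1] use it to schedule unimodal training before fusion. Their controller pauses a modality whose unique information dominates, and it starts joint training when synergy declines. Both decisions rest on their solver, FastPID.

FastPID treats a convex problem over couplings in two phases. Phase I writes down the conditionally independent coupling. Phase II runs Adam [4] on a table of logits, which Sinkhorn scaling maps toward the required marginals. The solver is fast and is accurate on the synthetic tests of [1]. However, an ablation there shows its error *growing* under longer refinement.

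This leaves a basic question: **can any choice of projection depth and refinement budget give Phase II a better guarantee than Phase I?** We identify two obstructions.

First, with finitely many Sinkhorn rounds, the optimizer learns to defeat the projection. It lowers the loss by violating a marginal constraint, and the reported uniqueness of a dominant modality vanishes. We call this *Collapse*.

Second, with exact projection, the optimizer can commit to pairs of observations that share one bit and permanently neglect pairs that share almost everything. We call this *Lock-in*.

Our contributions are as follows.

- We prove Collapse at every finite depth for gradient descent, momentum, sign descent and Adam, run indefinitely with nonsummable learning rates. It already occurs on a $3\times3\times2$ table (Theorem 3.4).
- We determine the depth that prevents Collapse. For logit displacement $B\ge\ln(16L)$, the worst underestimate has order $\min\{1,B/L\}\log K$. The upper bound does not depend on the alphabet sizes (Theorem 3.6).
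- We prove Lock-in for gradient descent, momentum and Adam with $\epsilon>0$, at nonincreasing learning rates. For $K=2^{2M+3}$ with $M\ge10$, there is an instance, depending on the hyperparameters, on which the error is at least $\frac12\log K-\frac72$ at all times. This is optimal up to the constant $\frac72$ (Theorem 3.7).

## 2 Related Work and Background

### 2.1 PID Solvers

Banerjee, Rauh and Montúfar [5] compute the decomposition by alternating minimization and prove convergence to the optimum. They use iterative scaling but do not differentiate through it. Liang et al. [6] introduced a neural PID estimator with unrolled Sinkhorn normalization, a device also used in [7]. FastPID applies it to a full table of logits. We know of no earlier worst-case analysis of this solver.

### 2.2 Sinkhorn Layers and Softmax Dynamics

For a fixed positive matrix, Sinkhorn scaling converges [8], and so do its derivatives [9]. Eisenberger et al. [10] analyze implicit differentiation of the limit. Slow convergence on ill-conditioned inputs is classical, and Yang and Gao [11] observe such inputs in trained networks. Theorem 3.4 proves that refinement itself produces them, from a feasible start and at every finite depth.

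The upper bound in Theorem 3.6 uses the dual-gap argument of Dvurechensky et al. [12], the resulting quadratic decay of marginal relative entropy (see Ghosal and Nutz [13]), and the rounding idea of Altschuler et al. [14]. We add the transfer to unique information and the matching lower bound.

Softmax policy gradient converges globally in the tabular case [15]. Mei et al. [16] show that it can fail with log-linear features, even for realizable rewards, from a chosen initialization. This is the closest precedent for Lock-in that we know. In our setting the parameterization and the start are prescribed, Adam is covered, and the error is essentially as large as possible.

### 2.3 Background: Partial Information Decomposition

All alphabets are finite, $Y$ takes at most $K\ge2$ values, and $\log$ is binary. Let $\Delta_p$ be the set of distributions with the same $(X_1,Y)$ and $(X_2,Y)$ marginals as $p$. Put
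$$I_r=I_p(X_r;Y),\qquad I_\cup=\min_{Q\in\Delta_p}I_Q(X_1,X_2;Y).$$
The atoms of [3] are
$$U_1=I_\cup-I_2,\quad U_2=I_\cup-I_1,\quad R=I_1+I_2-I_\cup,\quad S=I_p(X_1,X_2;Y)-I_\cup .$$
If the minimizer is replaced by another $Q\in\Delta_p$, all four atoms acquire the same absolute error.

## 3 Theoretical Framework for Sinkhorn Refinement

We first formalize the solver and its optimizer, then state the results. Section 4 gives the constructions, and the appendices give the proofs.

### 3.1 Two-Phase Solver Formulation

Phase I sets $Q_{\rm init}(x_1,x_2,y)=p(x_1,y)p(x_2,y)/p(y)$. Let $\theta$ be the *displacement* of the logits from $\ln Q_{\rm init}$, so that $\theta_0=0$. Cells of zero initial mass stay at zero. Phase II forms
$$Q(\theta)=\Pi_L\big(Q_{\rm init}\,e^{\theta}\big).$$
Here $\Pi_L$ performs $L$ rounds of scaling, each matching first $p(x_1,y)$ and then $p(x_2,y)$. The opposite order exchanges the roles of the modalities. The softmax normalization in [1] cancels in the first scaling. We write $\Pi_\infty$ for the exact limit.

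The loss is $\mathcal L(\theta)=-H_{Q(\theta)}(Y\mid X_1,X_2)$. At step $t$, the optimizer receives the direction $g_t=-\nabla\mathcal L(\theta_t)$, computed in exact arithmetic. The reported uniqueness is
$$\widehat U_1(\theta)=I_{Q(\theta)}(X_1;Y\mid X_2)=H_p(Y\mid X_2)+\mathcal L(\theta).\tag{1}$$
The second equality holds because the last marginal is matched exactly.

The following elementary bound is our benchmark.

**Lemma 3.1 (Error of Phase I).** *For every $p$, we have $0\le\widehat U_1(0)-U_1\le\frac12\log K$.*

### 3.2 Formalizing the Optimizer

We assume throughout that coordinates with identical direction histories receive identical updates.

**Definition 3.2.** An optimizer is *persistent* if it has two properties.

1. A coordinate whose directions so far all have one strict sign does not move against that sign.
2. A coordinate whose directions all lie in a fixed compact subset of $(0,\infty)$ tends to $+\infty$.

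It is *$\kappa$-regular*, for $\kappa\ge1$, if the following holds whenever $\|g_t\|_\infty\le1$ for all $t$. There are numbers $\eta_t\ge0$ with $\eta_t\|g_t\|_\infty\le1$ such that, for every coordinate $e$ and time $T$,
$$\theta_T(e)=\sum_{t<T}\lambda_{t,T}(e)\,g_t(e),\qquad \eta_t/\kappa\le\lambda_{t,T}(e)\le\kappa\eta_t .\tag{2}$$

**Lemma 3.3 (Standard Optimizers).** *Let the learning rates $\tau_t$ be positive, with no weight decay.*

1. *If $\sum_t\tau_t=\infty$, then gradient descent, heavy-ball momentum, sign descent and Adam with $\epsilon\ge0$ are persistent.*
2. *If $\tau_t$ is nonincreasing, then gradient descent, heavy-ball momentum and Adam with $\epsilon>0$ are $\kappa$-regular, with $\kappa$ depending only on their hyperparameters.*

### 3.3 Impact of the Projection Depth

#### 3.3.1 Fixed Depth: Collapse

**Theorem 3.4 (Collapse).** *Let $L<\infty$ and $0<\beta<\alpha<1$. Let $Y$ be uniform on $[K]$. Let $X_1$ and $X_2$ be erasure channels that reveal $Y$ with probabilities $\alpha$ and $\beta$. Then $U_1=(\alpha-\beta)\log K$ and $U_2=0$.*

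*For every persistent optimizer, $\widehat U_1(\theta_t)$ starts at $\alpha(1-\beta)\log K$, is nonincreasing, and tends to $0$.*

Both $U_1$ and $\widehat U_1$ always lie in $[0,\log K]$. Hence the supremum of the limiting error is exactly $\log K$ at every finite depth.

The defect of the truncated loss extends well beyond erasure channels.

**Proposition 3.5.** *Let $L<\infty$. Suppose that both alphabets $\mathcal X_1,\mathcal X_2$ have at least two symbols, and that all $p(x_1,y)$ and $p(x_2,y)$ are positive. Then*
$$\inf_\theta\widehat U_1(\theta)\le H_p(Y\mid X_2)/|\mathcal X_2|.$$

The right side does not involve the first modality.

#### 3.3.2 Growing Depth: The Cost of Preventing Collapse

Let $\mathrm{Bias}(K,L,B)$ be the supremum of $U_1-\widehat U_1(\theta)$ over all $p$ with at most $K$ labels and all $\|\theta\|_\infty\le B$.

**Theorem 3.6 (Depth versus Displacement).** *For $L<\infty$ and $B\ge\ln(16L)$,*
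$$\tfrac16\min\{1,B/L\}\log K\ \le\ \mathrm{Bias}(K,L,B)\ \le\ 26\min\{1,B/L\}\log K .$$
*The upper bound holds for every $B>0$. The lower bound is achieved on erasure channels by $T$ steps of sign descent with learning rate $B/T$.*

#### 3.3.3 Exact Projection: Lock-in

**Theorem 3.7 (Lock-in).** *Let $L=\infty$, $\kappa\ge1$, and $K=2^{2M+3}$ for an integer $M\ge10$. There is a distribution with uniform $Y$ and alphabets of size at most $K\cdot\mathrm{poly}(\kappa,M)$ for which $U_1=U_2<1$, while every $\kappa$-regular optimizer reports*
$$\widehat U_1(\theta_t)\ge M-1\qquad\text{for all }t\ge0 .$$
*Thus every atom of every iterate has error greater than $M-2=\frac12\log K-\frac72$.*

By Lemma 3.1, returning the iterate of least loss gives error at most $\frac12\log K$ when $L=\infty$. The theorem shows that no stopping rule improves this by more than $\frac72$ bits.

**Corollary 3.8 (No Setting Improves on Phase I).** *Fix Adam with a constant learning rate and $\epsilon>0$, and let $K$ be as in Theorem 3.7. For every depth $L$ and budget $T$ in $\{1,2,\dots,\infty\}$, some distribution with $K$ labels has*
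$$|\widehat U_1(\theta_T)-U_1|\ge\tfrac12\log K-\tfrac72 .$$
*For $T=\infty$, the left side means the limit inferior.*

**Remark 3.9.** For other $K\ge2^{23}$, leaving some labels unused costs at most one further bit in the last two results.

## 4 Methods

### 4.1 Overview: From PID to Linear Transport

Both constructions make the entropy loss linear along the trajectory.

In a *mode system*, $Y$ is uniform on $[K]$. Modality 1 draws a mode $i\sim a$ and outputs $(i,f_i(Y))$. Modality 2 draws $j\sim b$ and outputs $(j,f'_j(Y))$. Under $p$, the variables $i,j,Y$ are independent. For each pair $(i,j)$, we require the nonempty fibers of $(f_i,f'_j)$ to have equal size. Put
$$c_{ij}=H\big(f_i(Y),f'_j(Y)\big).$$
The cells in the support of $Q_{\rm init}$ are indexed by the triples $(i,j,y)$.

**Lemma 4.1 (Linearization).** *Suppose that $\theta(i,j,y)=\theta_{ij}$ for all $y$. Let $\pi$ be obtained from $(a_ib_je^{\theta_{ij}})$ by $L$ rounds of scaling to the marginals $a,b$. Then*
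$$I_{Q(\theta)}(X_1,X_2;Y)=\langle c,\pi\rangle,\qquad g(i,j,y)=-\frac1K\frac{\partial\langle c,\pi\rangle}{\partial\theta_{ij}} .$$
*If $L=\infty$, then $g(i,j,y)=\pi_{ij}\rho_{ij}/K$, where $\rho$ is the residual of $-c$ after orthogonal projection in $L^2(\pi)$ onto the functions $u_i+v_j$. The matrix $(\pi_{ij}\rho_{ij})$ has zero row and column sums.*

In particular, $\theta_t$ is independent of $y$ at all times.

### 4.2 The Erasure System

Each modality has two modes. Mode 1 reveals $Y$ and mode 2 reveals nothing. The weights are $a=(\alpha,1-\alpha)$ and $b=(\beta,1-\beta)$.

We show that the optimizer keeps raising the diagonal logits. Once they are large enough, $L$ rounds cannot restore the off-diagonal mass $\alpha-\beta$ that the marginals require.

### 4.3 The Decoy System

Let $\mathbb F$ be the field with $2^M$ elements. Split it into sets $C,C'$ of size $N=2^{M-1}$. The label is
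$$Y=(Z_1,Z_2,V_1,V_2,V_3)\in\mathbb F^2\times\{0,1\}^3 .$$
Set $G=27M^4$ and $\Lambda=\lceil(80\kappa^2G)^2\rceil$. Modality 1 has three types of modes, and modes of one type are equally likely.

| Type $k$ | Modes | Output | Number $n_k$ | Total weight $m_k$ |
|---|---|---|---|---|
| 1 | one for each slope $s\in C$ | $(V_1,\ Z_1+sZ_2)$ | $N$ | $(1-1/M)/2$ |
| 2 | $\Lambda$ copies for each slope $s\in C'$ | $(V_2,\ Z_1+sZ_2)$ | $N\Lambda$ | $(1-1/M)/2$ |
| 3 | identical copies | $V_3$ | $N\Lambda^2$ | $1/M$ |

Modality 2 is the same with $C$ and $C'$ exchanged. All outputs are linear over $\mathbb F_2$, so this is a mode system. Each alphabet has at most $K\Lambda^2$ symbols, and $I_1=I_2=M$.

Call a cell $(i,j)$ *matched* if its two modes have the same slope. Matched cells make up a $1/N$ fraction of each of the blocks $(1,2)$ and $(2,1)$. Two forms $Z_1+sZ_2$ with distinct slopes are independent. Therefore $c_{ij}=H(f_i(Y))+H(f'_j(Y))-w_{ij}$, where the *reward* is
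$$w_{ij}=\begin{cases}M&\text{if the cell is matched},\\ 1&\text{if the two types agree},\\ 0&\text{otherwise.}\end{cases}$$
For every coupling $\pi$ of the modes,
$$\langle c,\pi\rangle=2M-\langle w,\pi\rangle.\tag{3}$$

The diagonal blocks are decoys. A cell's gradient is proportional to its mass, and splitting modes into copies slows the matched cells at first. As the decoy logits grow, the mass of block $(1,2)$ decays roughly like the *product* of the masses of blocks $(1,3)$ and $(2,3)$. Each of those two masses alone keeps one decoy growing. The total gradient that a matched cell ever receives is therefore small. Appendix D makes this precise.

## 5 Analysis

### 5.1 Consequences for the Controller

The controller of [1] detects dominance by testing whether $U_1/(U_2+\epsilon')$ exceeds a threshold, for a small fixed $\epsilon'>0$. On the erasure system the true ratio is $(\alpha-\beta)\log K/\epsilon'$, while the reported ratio tends to zero. Long refinement thus hides the imbalance that the test is meant to find.

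On the decoy system, the true synergy exceeds $M-2$ bits. The reported synergy never exceeds one bit. Both claims follow from (3) and the bounds in Appendix D.

### 5.2 Relation to the Reported Ablation

In [1], with ten Sinkhorn rounds, the mean error rises from $0.0075$ at 50 steps to $0.071$ at 2000 steps. The authors attribute this to overshooting.

Theorem 3.4 provides another mechanism. The estimate starts above the truth and descends past it, although the loss never increases. A smaller constant learning rate does not change the limit. We have run no experiments, and we do not claim that this mechanism caused the reported numbers.

### 5.3 Beyond PID

The proof of Theorem 3.7 concerns a linear transport problem with nonnegative rewards. From the product coupling, every $\kappa$-regular optimizer collects reward at most $1$, while the optimum exceeds $M-1$. These optimizers therefore have no constant approximation ratio when run through an exact Sinkhorn layer with general marginals.

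## 6 Discussion and Conclusion

At fixed depth, the limiting error of FastPID can approach $\log K$. Keeping the worst underestimate small requires depth proportional to the logit displacement. With exact projection and a regular optimizer, the worst case of the best iterate is that of Phase I, up to a constant.

These limits belong to the refinement scheme, since alternating minimization does converge [5]. They are also worst-case statements. The Collapse instance is small and natural, but the Lock-in instance is very large and depends on $\kappa$. Our Lock-in proof does not cover sign descent, Adam with $\epsilon=0$, or weight decay.

## Appendix A: Preliminary Lemmas

**Proof of Lemma 3.1.** The table $Q_{\rm init}$ lies in $\Delta_p$ and is fixed by $\Pi_L$. Let $J=I_{Q_{\rm init}}(X_1,X_2;Y)$. Conditional independence gives $J\le I_1+I_2\le2I_\cup$. Hence $0\le J-I_\cup\le J/2\le\frac12\log K$. ∎

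**Proof of Lemma 3.3.** Adam's step is $\tau_t\widehat m_t/(\sqrt{\widehat v_t}+\epsilon)$. Here $\widehat m_t$ and $\widehat v_t$ are weighted averages of the directions so far and of their squares. The step therefore preserves a common sign. If the directions lie in $[d,d']\subset(0,\infty)$, it is at least $\tau_td/(d'+\epsilon)$. Persistence of the other three methods is immediate.

For regularity, take $\eta_t=\tau_t/\tau_0$, and let $\mu\in[0,1)$ be the momentum parameter. For Adam,
$$\lambda_{t,T}=\sum_{t'=t}^{T-1}\frac{\tau_{t'}(1-\mu)\mu^{t'-t}}{(1-\mu^{t'+1})(\sqrt{\widehat v_{t'}}+\epsilon)}\in\left[\frac{(1-\mu)\tau_t}{1+\epsilon},\ \frac{\tau_t}{(1-\mu)\epsilon}\right],$$
because $0\le\widehat v_{t'}\le1$. For heavy-ball momentum, $\lambda_{t,T}\in[\tau_t,\tau_t/(1-\mu)]$. Gradient descent is the case $\mu=0$. ∎

**Proof of Lemma 4.1.** Scaling acts separately on each label, so $Q(i,j,y)=\pi_{ij}/K$. Given both observations, $Y$ is uniform on a fiber of size $K2^{-c_{ij}}$. This gives the mutual information.

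The derivative of $-H_Q(Y\mid X_1,X_2)$ with respect to one cell is $\log Q(y\mid x_1,x_2)=c_{ij}-\log K$. Each label slice has fixed total mass after scaling, so the constant $\log K$ drops out of the chain rule. This gives $g$.

For $L=\infty$, we have $\pi_{ij}=a_ib_je^{\theta_{ij}+u_i+v_j}$. This table is unique [8] and depends smoothly on $\theta$ [9], [10]. Differentiating gives
$$d\pi_{ij}=\pi_{ij}(d\theta_{ij}+du_i+dv_j).$$
Since $d\pi$ has zero marginals, the bracket is the residual of $d\theta$ in $L^2(\pi)$. Taking residuals is self-adjoint, so $\langle-c,d\pi\rangle=\sum\pi_{ij}\rho_{ij}\,d\theta_{ij}$. The last assertion is the orthogonality of $\rho$ to all functions $u_i+v_j$. ∎

## Appendix B: Collapse

**Proof of Theorem 3.4.** Every $Q\in\Delta_p$ has information at least $I_1=\alpha\log K$. Equality holds if $X_2$ is erased whenever $X_1$ is. This gives the true atoms.

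By Lemma 4.1, the information in $Q(\theta)$ is $(1-\pi_{22})\log K$. The second column of $\pi$ sums to $1-\beta$, so $\widehat U_1=\pi_{12}\log K$.

*Step 1: the scaling recursion.* Define
$$\gamma=\frac{\alpha}{1-\alpha},\qquad\omega=\frac{1-\beta}{\beta},\qquad A=\omega e^{\theta_{12}-\theta_{11}},\qquad\xi=e^{\theta_{12}+\theta_{21}-\theta_{11}-\theta_{22}},$$
and put $\Phi_\xi(u)=(u+\xi)/(u+1)$. Every scaling of the table $W$ preserves the cross ratio $W_{12}W_{21}/(W_{11}W_{22})=\xi$.

If $W_{12}/W_{11}=u$, a row normalization gives
$$W_{12}=\frac{\alpha u}{1+u},\qquad W_{22}=\frac{(1-\alpha)u}{\xi+u},\qquad\frac{W_{12}}{W_{22}}=\gamma\Phi_\xi(u).$$
Similarly, if $W_{12}/W_{22}=u$, a column normalization gives $W_{12}/W_{11}=\omega\Phi_\xi(u)$.

Hence the final ratio $v=\pi_{12}/\pi_{22}$ is obtained from $A$ by applying $2L-1$ maps, alternately $\gamma\Phi_\xi$ and $\omega\Phi_\xi$. Moreover,
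$$\widehat U_1=(1-\beta)\frac{v}{1+v}\log K.\tag{4}$$
Initially $(A,\xi)=(\omega,1)$ and $v=\gamma$, which gives the stated starting value.

*Step 2: signs.* The function $v(A,\xi)$ is smooth on $[0,\omega]\times[0,1]$, and $v(0,0)=0$. We have
$$\partial_u\Phi_\xi=\frac{1-\xi}{(1+u)^2},\qquad\partial_\xi\Phi_\xi=\frac1{1+u}.$$
So on this rectangle $\partial_\xi v>0$ and $\partial_Av\ge0$, and the latter is strict when $\xi<1$.

Put $q=(1-\beta)\log K/\big(K(1+v)^2\big)$. The four directions are
$$g_{11}=-g_{12}=q\,(A\,\partial_Av+\xi\,\partial_\xi v),\qquad g_{22}=-g_{21}=q\,\xi\,\partial_\xi v .$$
Both expressions are positive when $A>0$ and $0<\xi\le1$.

By induction and persistence, the diagonal logits never decrease and the off-diagonal logits never increase. Therefore $A$, $\xi$, $v$ and $\widehat U_1$ are nonincreasing, and $\xi\le A/\omega$.

*Step 3: the limit.* Suppose that $A$ tends to $A_\infty>0$. The expression for $g_{11}$ is continuous and strictly positive on the compact set $[A_\infty,\omega]\times[0,1]$. Persistence then gives $\theta_{11}\to\infty$. This forces $A\to0$, a contradiction.

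Thus $(A,\xi)\to(0,0)$, and (4) tends to zero. ∎

**Proof of Proposition 3.5.** Fix any symbol $x_1^\circ$. Choose $x_2^\circ$ to minimize $p(x_2^\circ)H_p(Y\mid X_2=x_2^\circ)$. Since $Q_{\rm init}$ is positive, we can let $Q_{\rm init}e^\theta$ tend to the indicator of the event that exactly one of $x_1=x_1^\circ$ and $x_2=x_2^\circ$ holds.

No slice of this limit has a zero row or column. So $\Pi_L$ is continuous there and preserves its support. In the resulting distribution, $X_1$ is constant unless $X_2=x_2^\circ$, and the $(X_2,Y)$ marginal is that of $p$. Hence
$$I(X_1;Y\mid X_2)\le p(x_2^\circ)H_p(Y\mid X_2=x_2^\circ)\le H_p(Y\mid X_2)/|\mathcal X_2|.\qquad∎$$

## Appendix C: Proof of Theorem 3.6

### C.1 Lower Bound

Take the erasure system with $\beta=1-\alpha$ and $\gamma=\omega=e^{B/(2L)}$. Then
$$\alpha-\beta=\tanh\frac{B}{4L}\ge0.24\min\{1,B/L\}.$$
By Step 2 above, sign descent reaches displacement $B$ on the diagonal and $-B$ off it. At that point $A=\gamma e^{-2B}$ and $\xi=e^{-4B}$.

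Since $\Phi_\xi(u)\le u+\xi$ and $B\ge\ln(16L)$,
$$v\le\gamma^{2L}\big(e^{-2B}+2Le^{-4B}\big)=e^{-B}+2Le^{-3B}\le\frac1{15L}\le\frac1{15}\min\{1,B/L\}.$$
By (4), $\widehat U_1\le v\log K$. The bound follows because $0.24-\frac1{15}>\frac16$.

### C.2 Upper Bound

The bound $U_1-\widehat U_1\le\log K$ is trivial, so it suffices to prove the bound $26(B/L)\log K$. We work in nats.

*Step 1: the marginal error, following [12], [13].* Fix a label. Let $a,b$ be its conditional marginals, restricted to their supports. After $k\ge1$ normalizations, its table has the form
$$\pi^k_{ij}=a_ib_je^{\theta_{ij}+u_i+v_j}$$
and has total mass one. Call its marginals $a^k,b^k$.

A row normalization sets $u_i=-\ln\sum_jb_je^{\theta_{ij}+v_j}$, so $\max u-\min u\le2B$. The same bound holds for $v$, and for the potentials $u^*,v^*$ of the exact projection. The latter maximize the concave function
$$D(u,v)=\langle a,u\rangle+\langle b,v\rangle-\sum_{ij}a_ib_je^{\theta_{ij}+u_i+v_j}.$$

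Let $\Gamma_k$ be the gap to this maximum. Put $d_k=\mathrm{KL}(a\|a^k)$ for even $k$, and $d_k=\mathrm{KL}(b\|b^k)$ for odd $k$. Direct substitution gives $\Gamma_k-\Gamma_{k+1}=d_k$.

For even $k$, concavity and Pinsker's inequality give
$$\Gamma_k\le\langle a-a^k,u^*-u\rangle\le4B\sqrt{d_k/2},$$
and odd $k$ is symmetric. So $0\le\Gamma_{k+1}\le\Gamma_k-\Gamma_k^2/(8B^2)$. This gives $\Gamma_1\le8B^2$ and, by taking reciprocals, $\Gamma_k\le8B^2/k$.

For even $k$, data processing gives
$$d_k=\mathrm{KL}(\pi^{k+1}\|\pi^k)\ge\mathrm{KL}(b^{k+1}\|b)=\mathrm{KL}(\pi^{k+1}\|\pi^{k+2})\ge d_{k+2}.$$
With $n=\lceil L/2\rceil$, we obtain $(L-n+1)d_{2L}\le\Gamma_{2n}\le4B^2/n$. Hence
$$d_{2L}\le16B^2/L^2.\tag{5}$$

*Step 2: rounding.* Write $Q=Q(\theta)$ and $x=(x_1,x_2)$. Expectations are taken under $Q$. Define
$$r=\min\Big\{1,\frac{p(x_1,y)}{Q(x_1,y)}\Big\},\qquad\delta^2=\mathbb E(1-r)^2\le1,\qquad\phi(r)=r\ln r-r+1 .$$
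The function $\phi$ is nonnegative, and on $[0,1]$ it satisfies $(1-r)^2/2\le\phi(r)\le(1-r)^2$. Averaging (5) over the labels therefore gives $\delta^2\le32B^2/L^2$.

Both pair marginals of the measure $rQ$ are dominated by those of $p$. For each label, the two deficits have equal total mass. Adding a coupling of the deficits gives some $Q'\in\Delta_p$ with $Q'\ge rQ$.

*Step 3: the entropy cost.* For a nonnegative measure $\nu$, let
$$F(\nu)=\sum_{x,y}\nu(x,y)\ln\frac{\nu(x)}{\nu(x,y)}.$$
This function is nonnegative, concave and homogeneous of degree one. It is therefore superadditive, and $F(Q')\ge F(rQ)$.

Put $\ell=-\ln Q(y\mid x)$ and $\bar r=\mathbb E[r\mid x]$. Then
$$F(rQ)=\mathbb E[r\ell]+\mathbb E\phi(\bar r)-\mathbb E\phi(r)\ge F(Q)-\delta\|\ell\|_2-\delta^2 .$$
For $u\ge0$ we have $Q(\ell>\ln K+u)\le e^{-u}$, so $\|\ell\|_2\le\ln K+\sqrt2$. By (1),
$$U_1-\widehat U_1\le F(Q)-F(Q')\le\sqrt{32}\,\frac BL\,(\ln K+\sqrt2+1)\le26\,\frac BL\ln K .$$
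Converting to bits completes the proof. ∎

## Appendix D: Lock-in

### D.1 The True Atoms

Consider the following coupling of the modes in the decoy system. Spread mass $m_1$ uniformly over the matched cells of block $(1,2)$. Do the same in block $(2,1)$, and spread mass $m_3$ uniformly over block $(3,3)$.

Its reward is $M-1+1/M$. By (3), $I_\cup\le M+1-1/M$, so $U_1=U_2\le1-1/M$.

For Theorem 3.7, it remains to show that every iterate has reward $\langle w,\pi\rangle\le1$.

### D.2 Symmetry

By Lemma 4.1, the dynamics depend only on the mode weights and on $w$. Since $-c$ and $w$ differ by a function $u_i+v_j$, the residual $\rho$ is that of $w$. In particular $\|\rho\|_{L^2(\pi)}\le M$, so $\|g_t\|_\infty\le M/K\le1$ and (2) applies.

The weights and rewards are invariant under three operations:

- permuting the copies of a mode;
- permuting the slopes within $C$ or within $C'$, in both modalities at once;
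- exchanging the modalities while applying an involution that swaps $C$ and $C'$.

The group they generate has seven orbits on cells. We call them $11$, $22$, $33$, $13$, $23$, $12$ and $*$. Orbit $*$ consists of the matched cells. Orbit $12$ consists of the other cells in blocks $(1,2)$ and $(2,1)$.

If $\theta$ is constant on orbits, so are $\pi$ and $\rho$, by uniqueness. By induction, all $\theta_t$ and $g_t$ are constant on orbits. Averaging over the group lets us choose all row and column potentials to be one common function of the type.

Let $P_{kl}=P_{lk}$ be the mass of block $(k,l)$. Let $e^{\bar\theta_{kl}}$ be the average of $e^\theta$ over that block. The form of the potentials gives
$$P_{kl}=\sqrt{P_{kk}P_{ll}}\ \exp\Big(\bar\theta_{kl}-\frac{\theta_{kk}+\theta_{ll}}2\Big).\tag{6}$$

### D.3 One-Step Estimates

Write $z=\theta_{11}+\theta_{22}$ and $h=g_{11}+g_{22}$. Call $\theta$ *locked* if
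$$\theta_{11},\theta_{22}\ge0,\qquad0\le\theta_{33}\le\frac z8,\qquad|\theta_{23}|\le\frac{\theta_{22}}8,\qquad|\theta_{13}|,|\theta_{12}|,|\theta_*|\le\frac{\theta_{11}}8,\tag{7}$$
and
$$|\theta_{12}|,|\theta_*|\le\tfrac14.\tag{8}$$

**Lemma D.1.** *At a locked state, $\langle w,\pi\rangle\le1$ and $g_{11},g_{22},g_{33}\ge0$. Moreover:*

1. *$|g_e|\le(G/\Lambda)\,g_{kk}$ for every cell $e$ in a block $(k,l)$ with $k<l$.*
2. *$g_{33}\le(G/\Lambda)\,h$.*
3. *$|g_{12}|,|g_*|\le Ge^{-z/8}h$.*

**Proof.** *Diagonal masses.* By (6) and (7), $P_{kl}\le\sqrt{P_{kk}P_{ll}}$. Summing over $l$ and applying Cauchy–Schwarz gives $m_k\le\sqrt{3P_{kk}}$. So $q_k:=P_{kk}/m_k\ge m_k/3$. In particular,
$$q_1,q_2\ge\frac3{20},\qquad q_3\ge\frac1{3M},\qquad P_{33}\ge\frac1{3M^2}.\tag{9}$$

*Reward.* By (8), each cell of block $(1,2)$ has mass at most $2P_{12}/(n_1n_2)$. The mean reward $\zeta$ of this block under $\pi$ therefore satisfies
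$$\zeta\le2M/N\le1/20.$$
The diagonal blocks have reward $1$, and blocks $(1,3)$ and $(2,3)$ have reward $0$. Hence $\langle w,\pi\rangle\le1$.

*Residuals.* On block $(k,l)$, write $\rho_e=w_e-1+\psi_k+\psi_l$. Put $d_{12}=d_{21}=1-\zeta$, and $d_{kl}=1$ for the other pairs $k\ne l$. Let $E_k=\sum_{l\ne k}P_{kl}=m_k(1-q_k)$.

The zero row sums in Lemma 4.1 read
$$\psi_k=\frac1{m_k+P_{kk}}\sum_{l\ne k}P_{kl}\,(d_{kl}-\psi_l).\tag{10}$$
The right side is a contraction in the maximum norm, because $E_k<m_k+P_{kk}$.

On the box $0\le\psi_l\le1-q_l$, the bounds (9) and $\zeta\le1/20$ give
$$\frac1{3M}\le d_{kl}-\psi_l\le1 .$$
So the contraction maps this box into itself, and its unique fixed point lies in the box.

We have $Kn_k^2g_{kk}=2P_{kk}\psi_k$. Substituting the last display into (10), and using $P_{kk}\le m_k$ and $q_k\ge1/(3M)$, gives
$$\frac{E_k}{9M^2}\le Kn_k^2\,g_{kk}\le E_k.\tag{11}$$
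For a cell $e$ in an off-diagonal block $(k,l)$, we have $|\rho_e|\le M+1$ and $\pi_e\le2P_{kl}/(n_kn_l)$. Thus
$$Kn_kn_l\,|g_e|\le3M\,P_{kl}.\tag{12}$$

*Claims 1 and 2.* For $k<l$, we have $P_{kl}\le E_k$ and $n_k/n_l\le1/\Lambda$. So (11) and (12) give $|g_e|\le27M^3g_{kk}/\Lambda$. Likewise,
$$g_{33}\le\frac{P_{13}+P_{23}}{Kn_3^2}\le\frac{9M^2}{\Lambda^2}\,h .$$

*Claim 3.* By (6)–(9) and $P_{11},P_{22}\le\frac12$,
$$\frac{P_{12}^2}{P_{13}P_{23}}=\frac{\sqrt{P_{11}P_{22}}}{P_{33}}\exp\Big(2\bar\theta_{12}-\frac z2+\theta_{33}-\theta_{13}-\theta_{23}\Big)\le\frac{3M^2}2\,e^{1/2-z/4}.$$
Hence $P_{12}\le2Me^{-z/8}\sqrt{P_{13}P_{23}}$. For a cell $e$ of block $(1,2)$, (12) and (11) now give
$$|g_e|\le6M^2e^{-z/8}\sqrt{\frac{P_{13}}{Kn_1^2}\cdot\frac{P_{23}}{Kn_2^2}}\le54M^4e^{-z/8}\sqrt{g_{11}g_{22}}\le Ge^{-z/8}h.\qquad∎$$

### D.4 Proof of Theorem 3.7

We show by induction that every iterate is locked. The state $\theta_0=0$ is locked. Suppose that $\theta_t$ is locked for all $t<T$.

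All past diagonal directions are nonnegative. By (2),
$$\theta_T(kk)\ge\frac1\kappa\sum_{t<T}\eta_t\,g_t(kk)\ge0 .$$
For a cell $e$ in a block $(k,l)$ with $k<l$, Claim 1 and (2) give
$$|\theta_T(e)|\le\frac{\kappa G}\Lambda\sum_{t<T}\eta_t\,g_t(kk)\le\frac{\kappa^2G}\Lambda\,\theta_T(kk)\le\frac{\theta_T(kk)}8 .$$
In the same way, Claim 2 gives $\theta_T(33)\le z_T/8$. This proves (7) at time $T$.

For (8), put $\sigma_t=\sum_{t'<t}\eta_{t'}h_{t'}$. For $t<T$, regularity gives
$$z_t\ge\sigma_t/\kappa,\qquad0\le\sigma_{t+1}-\sigma_t\le2 .$$
Let $e$ be a cell of block $(1,2)$. The geometric mean of Claims 1 and 3 gives
$$|g_t(e)|\le\frac G{\sqrt\Lambda}\,e^{-z_t/16}\,h_t .$$
Consequently,
$$\begin{aligned}|\theta_T(e)|&\le\frac{\kappa G}{\sqrt\Lambda}\sum_{t<T}e^{-\sigma_t/(16\kappa)}(\sigma_{t+1}-\sigma_t)\\&\le\frac{\kappa G}{\sqrt\Lambda}\,e^{1/8}\int_0^\infty e^{-\sigma/(16\kappa)}\,d\sigma\ \le\ \frac{20\kappa^2G}{\sqrt\Lambda}\ \le\ \frac14 .\end{aligned}$$
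So $\theta_T$ is locked.

By Lemma D.1 and (3), every iterate has information at least $2M-1$. Since $I_2=M$, this gives $\widehat U_1(\theta_t)\ge M-1$. ∎

### D.5 Proof of Corollary 3.8

For $L=\infty$, apply Lemma 3.3 and Theorem 3.7. For $L<\infty$ and $T=\infty$, apply Theorem 3.4 with $\alpha-\beta\ge\frac12$.

Now let $L$ and $T$ both be finite. Take any decoy system with the given $M$. Its initial error is at least $M-2+1/M$, at every depth.

Replace each mode by $n$ equally likely copies. This leaves the true atoms unchanged. While the logits agree on copies, scaling splits each original cell evenly. The loss is then unchanged, and each direction is divided by $n^2$.

On the ball $\|\theta\|_\infty\le1$, the original directions are bounded by some constant $d$. While the iterates remain in this ball, each Adam step has size at most $\tau_0d/(\epsilon n^2)$. Hence $\|\theta_T\|_\infty\to0$ as $n\to\infty$. By continuity, the error exceeds $M-2$ for large $n$. ∎

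## References

[1] J. Tang, Y. Xu, Y. Liu and Q. Chen, "Shaping initial state prevents modality competition in multi-modal fusion: A two-stage scheduling framework via fast partial information decomposition," arXiv:2509.20840, 2025.

[2] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515, 2010.

[3] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, "Quantifying unique information," *Entropy*, vol. 16, 2014.

[4] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," *ICLR*, 2015.

[5] P. K. Banerjee, J. Rauh and G. Montúfar, "Computing the unique information," *ISIT*, 2018. arXiv:1709.07487.

[6] P. P. Liang et al., "Quantifying & modeling multimodal interactions: An information decomposition framework," *NeurIPS*, 2023.

[7] Y. S. Choi, V. Jeanselme, P. Elias and S. Joshi, "ICYM2I: The illusion of multimodal informativeness under missingness," arXiv:2505.16953, 2025.

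[8] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *American Mathematical Monthly*, vol. 74, 1967.

[9] E. Pauwels and S. Vaiter, "The derivatives of Sinkhorn–Knopp converge," *SIAM Journal on Optimization*, vol. 33, 2023.

[10] M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard and D. Cremers, "A unified framework for implicit Sinkhorn differentiation," *CVPR*, 2022. arXiv:2205.06688.

[11] Y. Yang and J. Gao, "mHC-lite: You don't need 20 Sinkhorn-Knopp iterations," arXiv:2601.05732, 2026.

[12] P. Dvurechensky, A. Gasnikov and A. Kroshnin, "Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm," *ICML*, 2018.

[13] P. Ghosal and M. Nutz, "On the convergence rate of Sinkhorn's algorithm," arXiv:2212.06000, 2022.

[14] J. Altschuler, J. Weed and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NeurIPS*, 2017.

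[15] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *JMLR*, vol. 22, 2021.

[16] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári and D. Schuurmans, "Ordering-based conditions for global convergence of policy gradient methods," *NeurIPS*, 2023. arXiv:2504.02130.
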